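# Weak Connected Anomalies Can Hide in Every Network of Spectral Dimension Above Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonparametric graph scans pool weak evidence over connected sets of vertices, but their standard guarantee needs a signal strength that does not decrease as the anomaly grows. We show that for independent p-values this limitation applies to every test on a large class of networks. If a locally finite graph carries a symmetric random walk with transition probabilities $O(t^{-d/2})$ for some $d>4$, we construct on it a random infinite path with exponential intersection tails. No transitivity, coordinates or upper bound on volume growth is needed. A finite version determines the minimax detection threshold up to a constant factor on every bounded-degree $N$-vertex graph of isoperimetric dimension above four, for anomaly sizes between $\log_2N$ and $N^{1/2-\delta}$. A polynomial-time scan attains this rate. If a fixed positive fraction of normal vertices may be used to connect the anomaly, volume growth of exponent above two suffices on bounded-degree graphs, and this exponent cannot be lowered.

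**Index Terms**—Nonparametric graph scan, minimax detection, exponential intersection tails, spectral dimension, tree shaped prior.

## 1 Introduction

Suppose that each sensor of a network reports a p-value, and that a contaminant has slightly raised the readings on a connected set of $k$ sensors. If the set is known, a Gaussian mean shift of order $k^{-1/2}$ can be detected. If it is unknown, a Non-Parametric Graph Scan (NPGS) searches the connected sets for an excess of small p-values [1], [2]. Wu et al. [1] carry out this search on spanning trees, with a budget for the normal vertices that link the abnormal ones.

The purpose of such scans is to find signals too weak to be seen at single vertices. Yet on a graph of maximum degree $\Delta$, the usual analysis needs a shift of order $\sqrt{\log\Delta}$, however large $k$ is. Could a better tree, an exact optimizer or a different statistic find much weaker anomalies?

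To rule this out, it suffices to construct a large random connected set such that the overlap of two independent copies has an exponential tail. Earlier constructions rely on lattice coordinates or on an embedded branching tree. The obvious candidate on a general network, the range of a random walk, fails even on $\mathbb Z^d$ with $d\ge5$. Two walks can crowd into the same ball, and their overlap has only a stretched exponential tail [13]. We repair the walk by replacing its crowded stretches with short random detours.

**Related Work.** Earlier results fall into three groups.

1) **Algorithms.** Connected scans have been computed by greedy growth [2], dynamic programming on trees [1] and color coding [3]. Convex relaxations with statistical guarantees are given in [4] and, for sets with small boundary, in [5].

2) **Detection limits.** The closest statistical work is that of Arias-Castro, Candès, Helgason and Zeitouni [6], who proved constant lower bounds for paths in regular trees and in lattices of dimension at least three. We use their reduction to overlaps, which is developed further in [7], [8]. In the planar lattice, directed paths can be detected at vanishing signal strength [6], [9].

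3) **Random paths.** Benjamini, Pemantle and Peres [10] established exponential intersection tails on $\mathbb Z^3$, and Häggström and Mossel [11] treated certain subgraphs of it. Nonamenable graphs can be handled through their subtrees [12]. Under a heat kernel bound with $d>4$, Duminil-Copin et al. [14] proved that percolation has a nontrivial phase transition. Easo, Severo and Tassion [15] extended this to uniformly transient graphs. Such a transition is a consequence of exponential intersection tails, but those results do not supply the path measure needed here.

The contributions are as follows.

- **Exponential intersection tails from heat kernel decay.** Every locally finite graph with a symmetric walk of spectral dimension above four has a path measure with exponential intersection tails (Theorem 1).
- **Optimality of scanning without logarithmic loss.** The same decay, up to a finite time, gives a lower bound for all tests in terms of the $\chi^2$ divergence of the anomalous p-values (Theorem 2). For Gaussian shifts on bounded-degree graphs, a scan matches it up to a constant in the size range stated in the abstract (Corollary 1).
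- **The critical dimension with a budget.** On bounded-degree graphs, if a fixed positive fraction of normal connecting vertices is allowed, volume growth of any exponent above two forces a constant threshold. Growth of exponent below two does not (Theorem 3 and Corollary 2).

The case $2<d\le4$ without connecting vertices is not settled here.

Section 2 defines the detection problem. Section 3 constructs the priors and proves the lower bounds. Section 4 derives the thresholds, and Section 5 lists open questions.

## 2 Nonparametric Graph Scans and the Detection Problem

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a connected graph with $N\ge4$ vertices and maximum degree $\Delta$, and put $D=\Delta+1$. The vertices carry independent p-values. Under $H_0$ all are uniform on $[0,1]$. Under $H_1(S)$, those in $S$ have a density $q$ and the others are uniform. We measure the signal by

$$\kappa=\int_0^1(q-1)^2 .$$

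For one-sided p-values of a unit-variance Gaussian with shift $\mu$, we have $\kappa=e^{\mu^2}-1$.

For $1\le k\le N$ and $0\le\eta\le1$, let $\mathcal C(k,\eta)$ consist of the sets $S$ with $|S|\ge k$ that become connected after adding at most $\eta|S|$ vertices. The value $\eta=0$ gives connected anomalies, and $\eta>0$ corresponds to the budget in [1]. The minimax risk is

$$R(k,\eta)=\inf_\psi\Big[\Pr\nolimits_{H_0}(\psi=1)+\max_{S\in\mathcal C(k,\eta)}\Pr\nolimits_{H_1(S)}(\psi=0)\Big].$$

The infimum is over all tests, which may depend on $q$. In the Gaussian model, $\mu^*(k,\eta)$ is the infimum of the shifts $\mu\ge0$ for which $R(k,\eta)\le1/2$.

Let $N_\alpha(S)$ be the number of p-values in $S$ that are at most $\alpha$. At a fixed size and level, all statistics that increase with $N_\alpha(S)$ give the same tests. These include the one-sided Berk–Jones and Higher Criticism statistics. The following guarantee is standard.

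**Lemma 1 (Scan guarantee).** *Let $b=\lceil\log_DN\rceil\le k$ and $\alpha=D^{-52}$. Reject $H_0$ if some connected set $U$ with $|U|\le8b$ has $N_\alpha(U)\ge b/2$. This test runs in polynomial time and has risk at most $1/N+2\int_\alpha^1q$ on $\mathcal C(k,1)$. In particular, $\mu^*(k,\eta)\le C\sqrt{\log D}$ for an absolute constant $C$.*

*Proof.* A connected set of size $s$ is covered by a tour with fewer than $2s$ entries. There are therefore at most $ND^{16b}=N^{O(1)}$ candidates, and they can be listed in polynomial time. The null rejection probability is at most $ND^{16b}2^{8b}\alpha^{b/2}\le1/N$.

Any $S\in\mathcal C(k,1)$ is covered by a walk with at most $4|S|$ entries. Cut this walk into at most $\lceil|S|/(2b)\rceil\le|S|/b$ pieces with at most $8b$ entries each. Some piece contains $b$ vertices of $S$. By Markov's inequality, more than half of their p-values exceed $\alpha$ with probability at most $2\int_\alpha^1q$. □

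A *walk matrix* is a symmetric nonnegative matrix $P$, indexed by a nonempty set of vertices, whose row sums are at most one and whose positive entries join equal or adjacent vertices. It is *stochastic* if all row sums equal one. Our dimension hypothesis is

$$P^t(x,y)\le A\,t^{-d/2}\quad\text{for all }x,y. \tag{1}$$

Only a subgraph needs to carry such a matrix.

## 3 Methodology

We first reduce detection to an overlap estimate, and then construct two priors that satisfy it.

### 3.1 Problem Reformulation

**Lemma 2 (Second moment bound, cf. [6], [8]).** *Let $S,S'$ be independent copies of a random set that lies in $\mathcal C(k,\eta)$ with probability at least $\rho>0$. Then*

$$R(k,\eta)\ge1-\frac1{2\rho}\Big(\mathbf E(1+\kappa)^{|S\cap S'|}-1\Big)^{1/2}.$$

*Proof.* The likelihood ratios of $H_1(S)$ and $H_1(S')$ have inner product $(1+\kappa)^{|S\cap S'|}$ under $H_0$. Take as prior the law of $S$ conditioned to lie in $\mathcal C(k,\eta)$. Since $(1+\kappa)^{|S\cap S'|}-1\ge0$, the resulting mixture has $\chi^2$ divergence at most $\rho^{-2}(\mathbf E(1+\kappa)^{|S\cap S'|}-1)$ from $H_0$. Total variation is at most half the square root of this divergence. □

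### 3.2 Removing Crowded Stretches from a Random Walk

In this subsection the graph may be countably infinite. Fix a walk matrix satisfying (1) for all $t\ge1$, with $d>4$, and put $\beta=d/2-1>1$. Until Section 3.4, the letters $c,C$ denote positive constants that depend only on $d$.

Let $g=\sum_{t\ge1}P^t$, and let $g^2=\sum_{t\ge2}(t-1)P^t$ be its matrix square. For integers $s\ge1$ and $e,e'\ge0$, we have entrywise

$$\sum_{t>s}P^t\le As^{-\beta},\qquad g\le2A,\qquad g^2\le CA,\qquad P^egP^{e'}\le g. \tag{2}$$

For $j\ge0$ define

$$\ell_j=2^j,\qquad\theta_j=2A\ell_j^{-\beta},\qquad B_j(x)=\{v:g(x,v)>\theta_j\}.$$

We call $B_j(x)$ a *Green ball*. The ball $B_0(x)$ is empty, and $v\in B_j(x)$ if and only if $x\in B_j(v)$.

**Lemma 3 (Green balls).** *For all $j\ge1$ and all $u,x$:*

*(a) $\sum_{t=1}^{\ell_j}P^t(x,v)\ge\theta_j/2$ for every $v\in B_j(x)$;*

*(b) $\sum_{v\in B_j(x)}g(u,v)\le C\ell_j$;*

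*(c) $|B_j(x)|\le C\ell_j^{2\beta}/A$.*

*Proof.* By (2), the times $t>\ell_j$ contribute at most $\theta_j/2$ to $g(x,v)$. This gives (a).

In (b), the times $t\le\ell_j$ contribute at most $\ell_j$. For later times,

$$\sum_{v\in B_j(x)}P^t(u,v)\le\theta_j^{-1}(P^tg)(u,x)\le\tfrac12(\ell_j/t)^\beta .$$

Since $\beta>1$, these terms sum to at most $C\ell_j$.

Part (c) follows from $|B_j(x)|\theta_j^2\le g^2(x,x)\le CA$. □

Put $\gamma=(1+\beta)/2$, and fix an integer $M\ge3$ with $(\gamma-1)(M-1)\ge4\beta+5$. For a number $L_0\ge M+3$ chosen below, define

$$L=L_0(1+A^{-1/2}),\qquad n_j=\lceil L\ell_j^\gamma\rceil,\qquad W_j=\binom{n_j-3}{M-1}\qquad(j\ge1).$$

Then $n_j>2\ell_j+1$ and $W_j\ge(n_j/(2M))^{M-1}$. Hence

$$\varepsilon:=\sum_{j\ge1}\frac{\ell_j^{M+4\beta+3}}{A\,W_j}\le\frac{C}{AL^{M-1}}\sum_{j\ge1}\ell_j^{-1}\le\frac C{L_0^2}. \tag{3}$$

No constant depends on $L_0$ until we fix it after Lemma 6.

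A *walk* is a finite sequence of *entries*, each located at a vertex, with consecutive vertices equal or adjacent. Its *weight* is the product of $P$ over its steps. The initial walk lists the positions at times $1,2,\dots$ of the chain with matrix $P$ started at a root $o$. The chain runs until it is killed or until a fixed time, and we assume that the list is almost surely finite.

**Algorithm 1: Walk Repair**

Give every initial entry the label $0$. For rounds $r=1,2,\dots$, do the following.

1. Unmark all entries.
2. While some $B_j(x)$ contains at least $n_j$ unmarked entries, take the first such pair $(j,x)$ in a fixed order. Record the closed interval of the walk from the first to the last of these entries, together with $(j,x)$. Mark all entries of that interval.
3. If nothing was recorded, return the walk.
4. Call the maximal recorded intervals *gaps*. For a gap with ball $B_j(x)$ and end vertices $y,z$, draw one leg from $y$ to $x$ and another from $x$ to $z$. Each leg is a walk of $1$ to $\ell_j$ steps, drawn with probability proportional to its weight. All draws are independent.
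5. Replace each gap, including its two end entries, by the concatenation of its legs. Call this a *detour*, and give all its entries the label $r$.

The legs exist by Lemma 3(a). A newly recorded interval has unmarked ends, so each earlier interval of that round lies inside it or is disjoint from it. The gaps are therefore disjoint.

**Lemma 4 (Bounded potential).** *Algorithm 1 terminates and preserves the first and last vertices of the walk. The vertex set $S$ of its output satisfies*

$$\sup_x\sum_{v\in S}g(x,v)\le CAL .$$

*Proof.* A detour has the same end vertices as its gap. It has at most $2\ell_j+1<n_j$ entries, so each replacement shortens the walk.

At termination, every $B_j(x)$ holds fewer than $n_j$ entries. A vertex of $B_j(x)\setminus B_{j-1}(x)$ contributes at most $\theta_{j-1}$ to the sum. As $\gamma<\beta$, the total is at most $\sum_{j\ge1}\theta_{j-1}L\ell_j^\gamma\le CAL$. □

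We must now show that the repairs do not make the walk predictable. A detour can create new crowding, and the number of rounds is not bounded in advance. The labels let us sum over all rounds.

In round $r$, a *witness for $(j,x)$* is an increasing tuple of $M+2$ entries in $B_j(x)$, at least one of which has label $r-1$. We use the following fact.

> **(W)** A gap with ball $B_j(x)$ contains at least $W_j$ witnesses for $(j,x)$ that begin and end at its end entries.

To see this, note that entries with labels below $r-1$ were left unmarked in the preceding round. Fewer than $n_j$ of them lie in the ball, and for $r=1$ there are none. So among the $n_j$ or more entries of the gap in the ball, one has label $r-1$. Keeping this entry and the two ends leaves at least $\binom{n_j-3}{M-1}$ ways to complete a witness.

Let $\phi(i)=(1+|i|)^{-2}$ for $i\in\mathbb Z$. Then

$$\sum_i\phi(i)\le\tfrac52,\qquad\phi*\phi\le20\phi,\qquad\phi(i\pm1)\le4\phi(i). \tag{4}$$

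The convolution bound holds because one of $\phi(l)$ and $\phi(i-l)$ is always at most $4\phi(i)$.

For vertices $\mathbf v=(v_1,\dots,v_m)$ and integers $\mathbf a=(a_1,\dots,a_m)$, let $Z(\mathbf v,\mathbf a)$ count the increasing $m$-tuples of entries whose $i$th member is at $v_i$ and has label $a_i$. Put $v_0=o$ and $a_0=0$.

**Lemma 5 (Random walk bounds survive repair).** *If $\varepsilon\le c$, then initially, after every round, and for the output,*

$$\mathbf EZ(\mathbf v,\mathbf a)\le\prod_{i=1}^m2\,\phi(a_i-a_{i-1})\,g(v_{i-1},v_i)\quad\text{for all }m,\mathbf v,\mathbf a. \tag{5}$$

*Proof.* The initial walk satisfies (5) by the Markov property. Assume (5) before round $r$, and fix $\mathbf v,\mathbf a$. Let $m'$ be the number of indices with $a_i=r$.

A tuple counted after the round divides these $m'$ indices into *runs*, according to the detour in which their entries lie. Runs are intervals of indices, so there are at most $2^{m'}$ divisions. Fix one. Distinct runs belong to distinct gaps, and all other indices belong to surviving entries. We bound the contribution of this division in four steps.

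*Step 1: Average over the detours.* Consider a run $v_i,\dots,v_{i'}$. For each pair of legs $y\to x\to z$ of $1$ to $\ell_j$ steps each, multiply the weight of their concatenation by the number of increasing tuples in it that spell the run. Let $F_j(y,x,z)$ be the sum of these products. By Lemma 3(a), the expected number of such tuples in the detour is at most $4\theta_j^{-2}F_j(y,x,z)$. Given the old walk, these expectations multiply over the runs.

A walk splits into two permitted legs in at most $\ell_j$ ways, and the split determines $x$. Let $e$ and $e'$ be the numbers of steps before the first and after the last selected entry. Then

$$\sum_xF_j(y,x,z)\le\ell_j\sum_{e,e'=0}^{2\ell_j}P^e(y,v_i)\Big[\prod_{l=i+1}^{i'}g(v_{l-1},v_l)\Big]P^{e'}(v_{i'},z). \tag{6}$$

*Step 2: Replace gaps by witnesses.* For each run, replace the sum over gaps by a sum over all $(j,x)$ and all witnesses for $(j,x)$, with weight $1/W_j$. The vertices $y,z$ are now the end vertices of the witness. Also drop the requirement that the other selected entries survive. By (W), these changes give an upper bound.

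Gaps are disjoint and contain no surviving entry. We may therefore still require that the witnesses and the other selected entries form one strictly increasing tuple of the old walk. Apply the induction hypothesis to that tuple. The bound is a product of a vertex part and a label part, which we sum separately.

*Step 3: Sum over vertices.* Let $y,u_1,\dots,u_M,z$ be the vertices of a witness. By (2) and Lemma 3(b),

$$\sum_{u_1,\dots,u_M\in B_j(x)}g(y,u_1)g(u_1,u_2)\cdots g(u_M,z)\le2A(C\ell_j)^M .$$

This bound does not depend on $x,y,z$, so we can next apply (6) to every run.

Now fix all the offsets $e,e'$ and sum over all the end vertices $y,z$. Every link $v_{l-1}\to v_l$ that is not inside a run receives a matrix of the form $P^{e'}gP^e$, where an exponent is zero on a side without a run. By (2), this matrix is at most $g$. If the tuple ends with a run, its final $z$ contributes a row sum of $P^{e'}$, which is at most one.

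The vertex part is thus at most $\prod_{i=1}^mg(v_{i-1},v_i)$ times the following factor for each run:

$$\sum_{j\ge1}\frac{4}{\theta_j^2W_j}\cdot2A(C\ell_j)^M\cdot\ell_j(2\ell_j+1)^2\le C\varepsilon .$$

*Step 4: Sum over labels.* In each witness, choose one of its $M+2$ positions to carry the label $r-1$, and sum over the other $M+1$ labels. By (4), each summation merges two adjacent $\phi$ factors, or removes a final one, at a cost of at most $20$.

What remains is the product of $\phi$ along $\mathbf a$, with each run replaced by the single label $r-1$. Raising these labels to $r$ costs at most $16$ per run. Restoring the repetitions inside a run inserts only factors $\phi(0)=1$. The factors of $2$ in (5) give $2^{M+2}$ per run and $2^{m-m'}$ for the other indices.

Altogether, a division into $s$ runs contributes at most

$$(C\varepsilon)^s\,2^{m-m'}\prod_{i=1}^m\phi(a_i-a_{i-1})\,g(v_{i-1},v_i).$$

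If $C\varepsilon\le1$, summing over the divisions proves (5) after round $r$. The walk is eventually constant, so Fatou's lemma gives (5) for the output. □

**Lemma 6 (Few entries are removed).** *Suppose that $\varepsilon\le c$ and $\Lambda=\sum_vg(o,v)<\infty$. The expected number of entries removed over all rounds is at most $C\varepsilon\Lambda$.*

*Proof.* Fix a gap of round $r$ and one of the witnesses provided by (W). Each entry of the gap belongs to that witness or lies between two consecutive members of it. It therefore suffices to count, with weight $1/W_j$, the witnesses and the witnesses with one extra entry inserted.

Apply (5) to these tuples. One label equals $r-1$, so by (4) the label sum is at most $C\phi(r-1)$.

Sum over the vertices from last to first, stopping before the first vertex $y$. Each of the $M+1$ links of the witness costs at most $C\ell_j$, by Lemma 3(b). A link containing the extra entry costs instead

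$$\sup_u\sum_{v\in B_j(x)}g^2(u,v)\le C\ell_j^{2\beta},$$

by (2) and Lemma 3(c). In either case the links cost at most $C\ell_j^{M+2\beta}$ in total.

Finally, summing $g(o,y)$ over $y$ and over $x\in B_j(y)$ gives at most $C\Lambda\ell_j^{2\beta}/A$. Round $r$ thus removes at most $C\varepsilon\Lambda\phi(r-1)$ entries in expectation. Sum over $r$. □

Using (3), we now fix $L_0$, depending only on $d$, so that Lemma 5 applies and the bound in Lemma 6 is at most $\Lambda/64$.

### 3.3 Path Shaped Priors Above Dimension Four

**Lemma 7 (Overlap).** *Let $S,S'$ be the vertex sets of two independent outputs of Algorithm 1. If $\kappa(A+\sqrt A)\le c$, then*

$$\mathbf E(1+\kappa)^{|S\cap S'|}\le1+C\kappa(A+\sqrt A)\le2 .$$

*Proof.* We use Khas'minskii's expansion. Condition on $S'$. Lemma 4 gives $\sum_{v\in S'}g(x,v)\le B$ for all $x$, where $B=C(A+\sqrt A)$. If $\omega$ is the first output, then

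$$(1+\kappa)^{|S\cap S'|}\le\prod_t\big(1+\kappa\mathbf 1\{\omega_t\in S'\}\big).$$

Expand the product, apply (5), and sum over the labels using (4). The expectation is at most

$$\sum_{m\ge0}(5\kappa)^m\sum_{v_1,\dots,v_m\in S'}\prod_{i=1}^mg(v_{i-1},v_i)\le\sum_{m\ge0}(5\kappa B)^m .$$

This is at most $1+10\kappa B$ when $10\kappa B\le1$. □

**Theorem 1 (Exponential intersection tails).** *Let an infinite, locally finite, connected graph have a stochastic walk matrix satisfying (1) for all $t\ge1$, with $d>4$. Put $\kappa=c/(A+\sqrt A)$. From every vertex $o$ indexing the matrix there is a random infinite simple path $\Gamma$ such that, for an independent copy $\Gamma'$ and all $n$,*

$$\Pr(\Gamma\text{ and }\Gamma'\text{ share at least }n\text{ vertices})\le2(1+\kappa)^{1-n}.$$

*Proof.* Run Algorithm 1 on the first $T$ steps of the chain. Prepend $o$ and erase loops to obtain a simple path $\Gamma_T$. By Lemma 7,

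$$\mathbf E(1+\kappa)^{|\Gamma_T\cap\Gamma_T'|}\le2(1+\kappa). \tag{7}$$

The last vertex of $\Gamma_T$ has law $P^T(o,\cdot)$. By (1) and local finiteness, the length of $\Gamma_T$ tends to infinity in probability.

There are finitely many paths of each length from $o$. Along a subsequence, the laws of all initial segments therefore converge to those of an infinite simple path $\Gamma$. Bound (7) passes to each initial segment, and then to $\Gamma$ by monotone convergence. Markov's inequality completes the proof. □

**Theorem 2 (Lower bound for connected anomalies).** *Suppose that $\mathbb G$ has a stochastic walk matrix satisfying (1) for $1\le t\le T$, where $d>4$ and $T\ge2$ is an integer. If $k\le cT/(1+A)$, then for every density $q$ and every $\eta\in[0,1]$,*

$$R(k,\eta)\ge1-C\sqrt{\kappa\,(A+\sqrt A)}.$$

*In the Gaussian model, $\mu^*(k,\eta)^2\ge\log\big(1+c/(A+\sqrt A)\big)$.*

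*Proof.* The largest entry of $P^t$ does not increase with $t$. Hence $\widetilde P=(1-1/T)P$ satisfies, for all $t\ge1$,

$$\widetilde P^t(x,y)\le e^{-t/T}A\min(t,T)^{-d/2}\le\widetilde At^{-d/2},\qquad\widetilde A=CA .$$

Run Algorithm 1 with $\widetilde P$ on the chain stopped when it is killed. Here $\Lambda\le T$.

The initial walk has at least $T/2$ entries with probability at least $(1-1/T)^T\ge1/4$. By Lemma 6, more than $T/4$ entries are removed with probability at most $1/16$.

Let $J$ count the ordered pairs of initial entries at the same vertex, including each entry paired with itself. By (2), $\mathbf EJ\le T(1+4\widetilde A)$. So $J>16T(1+4\widetilde A)$ with probability at most $1/16$.

With probability at least $1/8$, therefore, at least $T/4$ initial entries survive and $J\le16T(1+4\widetilde A)$. By Cauchy–Schwarz, the survivors then occupy at least

$$\frac{(T/4)^2}{J}\ge\frac{T}{256(1+4\widetilde A)}\ge k$$

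distinct vertices. The output is a walk, so its vertex set lies in $\mathcal C(k,0)$.

Lemmas 2 and 7 give the risk bound when $\kappa(A+\sqrt A)$ is small. Otherwise it is trivial for large enough $C$. Substituting $\kappa=e^{\mu^2}-1$ gives the last claim. □

Passing to a connected subset only decreases overlaps, so Theorem 2 also holds for connected anomalies of size exactly $k$.

### 3.4 Tree Shaped Priors Above Dimension Two

When $\eta>0$, long connections can be made of normal vertices and need not be hidden. We can then use fractal percolation on a tree of cells, a classical device for studying intersections [19]. Write $\mathbb B(x,r)$ for the ball of radius $r$ in graph distance.

**Theorem 3 (Lower bound with a budget).** *Let $d>2$, $\lambda>0$ and $0<\eta\le1$. Suppose that $|\mathbb B(x,r)|\ge\lambda r^d$ for all $x$ and all integers $1\le r\le k$. Then $R(k,\eta)\ge1-C\sqrt\kappa$, where $C$ depends only on $d,\lambda,\Delta,\eta$.*

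*Proof.* Choose $\sigma$ with $d/2<\sigma<d-1$. Put $\tau=10^{-\sigma}$, $r_j=10^jr_0$ and $w_j=\lambda r_j^d$. Take the integer $r_0$ so large that

$$\sum_{j\ge0}\frac{2r_{j+2}}{\tau^jw_j}\le\frac\eta2. \tag{8}$$

We may assume that $\kappa$ is small. If $k<r_0$, apply Lemma 2 to one fixed connected set of size $k$. Otherwise choose $h$ with $r_h\le k<r_{h+1}$.

*The cells.* We construct nested partitions for $0\le j\le h$. Cells of level $j$ will have diameter at most $r_{j+1}$ in $\mathbb G$ and size in $[w_j,C_0w_j]$, where $C_0=\max(4,D^{5r_0}/w_0)$.

Start from singletons at level $-1$. At level $j$, take a maximal set of centers at mutual distance greater than $4r_j$. Assign each previous cell to its nearest center, breaking ties by a fixed order. Previous cells have diameter at most $r_j$, so the class of a center $x$ contains $\mathbb B(x,r_j)$ and lies in $\mathbb B(x,5r_j)$.

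For $j=0$, these classes are connected and we take them as the cells. For $j\ge1$, split each class greedily into groups of previous cells with total size at least $w_j$, adding any remainder to the last group. Each group has size at most $2w_j+C_0w_{j-1}\le C_0w_j$.

*The prior.* Keep one cell of level $h$. Keep each child of a kept cell independently with probability $\tau$. Let $S$ be the union of the kept cells of level $0$, and put $n=\mathbf E|S|$. By (8), $n\ge\tau^hw_h\ge4k$.

Choose a representative vertex in every cell. Join the representative of each kept cell below level $h$ to that of its parent by a shortest path. These paths connect $S$. Let $K$ be their total number of vertices. The expected number of kept cells of level $j$ is at most $n/(\tau^jw_j)$, and each needs at most $2r_{j+2}$ path vertices. Thus $\mathbf EK\le\eta n/2$.

Given $u\in S$, a vertex whose smallest common cell with $u$ has level $j$ lies in $S$ with probability $\tau^j$. Hence

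$$\mathbf E|S|^2\le n\sum_{j\le h}C_0\tau^jw_j\le2C_0n^2 .$$

The variable $X=|S|-K/\eta$ is at most $|S|$ and has mean at least $n/2$. By Cauchy–Schwarz, $\Pr(X\ge n/4)\ge1/(32C_0)$. On this event $S\in\mathcal C(k,\eta)$.

*The overlap.* For a cell $Q$, let $1+z_Q$ be the expectation of $(1+\kappa)^{|S\cap S'\cap Q|}$, given that $Q$ is kept in both copies. At level $0$ we have $1+z_Q\le e^{\kappa|Q|}$. At higher levels,

$$1+z_Q=\prod_{Q'\text{ child of }Q}(1+\tau^2z_{Q'}).$$

Since $e^x-1\le xe^x$, induction gives $z_Q\le c_j\kappa\tau^{2j}|Q|$ at level $j$, where

$$c_{-1}=1,\qquad c_j=c_{j-1}\exp\big(c_{j-1}\kappa C_0\tau^{2j}w_j\big).$$

The sum $U=C_0\sum_{j\ge0}\tau^{2j}w_j$ is finite because $2\sigma>d$. If $e\kappa U\le1$, then $c_j\le e$ for every $j$, and the top cell has $z_Q\le e\kappa U$. Lemma 2 completes the proof. □

## 4 Detection Thresholds

Let $\partial S$ be the edge boundary of $S$, and let $P=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the graph Laplacian. We use a standard estimate [18], [20]. If

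$$|\partial S|\ge\lambda|S|^{1-1/d}\quad\text{for all }S\text{ with }|S|\le N/2, \tag{9}$$

then $P^t(x,y)\le C(t^{-d/2}+1/N)$, with $C$ depending only on $d,\lambda,\Delta$. On an infinite graph satisfying (9) for all finite sets, the same holds without the term $1/N$.

**Corollary 1 (Scanning is rate-optimal above dimension four).** *Fix $d>4$, $\lambda>0$, $\Delta$ and $\delta>0$. There are constants $c,C>0$ such that, for all large $N$, every graph of maximum degree $\Delta$ satisfying (9) has*

$$c\le\mu^*(k,0)\le C\qquad\text{for }\log_2N\le k\le N^{1/2-\delta}.$$

*The scan of Lemma 1 attains the upper bound.*

*Proof.* Choose $d'\in(4,d]$ with $2/d'>1/2-\delta$. Then (1) holds with exponent $d'$ and a constant $A$ up to time $T=\lfloor N^{2/d'}\rfloor$. Apply Theorem 2 and Lemma 1. □

The exponent $1/2$ cannot be raised, because the sum of all observations detects shifts of order $\sqrt N/k$. The bounds also match for growing degrees. If $A\le D^{-\delta}$ and $k$ satisfies the conditions of both Theorem 2 and Lemma 1, then $\mu^*(k,0)$ has order $\sqrt{\log D}$, with constants depending only on $d$ and $\delta$.

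**Corollary 2 (With a budget, the critical dimension is two).** *Fix $\Delta$, $\lambda>0$ and $0<\eta\le1$, and let $k\ge\log_2N$.*

*(a) If $|\mathbb B(x,r)|\ge\lambda r^d$ for all $x$ and $1\le r\le k$, with $d>2$ fixed, then $\mu^*(k,\eta)$ lies between two positive constants.*

*(b) If $|\mathbb B(x,r)|\le\lambda r^d$ for all $x$ and $r\ge1$, with $d<2$ fixed, then $\mu^*(k,\eta)\le Ck^{d/2-1}\sqrt{\log N}$.*

*Proof.* Part (a) follows from Theorem 3 and Lemma 1.

For (b), repeat the tour argument of Lemma 1 with $k$ in place of $b$. Some ball of radius $8k$ contains $k$ anomalous vertices. The standardized sum of the observations in that ball has mean at least $\mu k/\sqrt{\lambda(8k)^d}$. Comparing the $N$ standardized ball sums with $2\sqrt{\log N}$ proves the bound. □

Theorem 1 also gives a new proof of the percolation result of [14] for bounded-degree graphs of isoperimetric dimension above four. Open each vertex independently with probability $p=1/(1+\kappa)$. Let $X_n$ be $p^{-n}$ times the conditional probability that the first $n$ vertices of $\Gamma$ are open. Then $\mathbf EX_n=1$, and $\mathbf EX_n^2\le2(1+\kappa)$ by (7). So $\Pr(X_n>0)$ is bounded below, and the root lies in an infinite open cluster with positive probability.

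## 5 Conclusion and Future Work

On bounded-degree networks of dimension above four, and in the size range of Corollary 1, no test improves on the sensitivity of a simple nonparametric scan by more than a constant factor. Detecting much weaker signals requires assumptions beyond connectivity. With a positive budget of normal vertices, the same holds above volume dimension two.

The repair procedure draws on loop erasure [16] and on the resampling of bad events [17]. Its main feature is Lemma 5, which preserves all multi-point random walk bounds through an unbounded number of rounds.

The proof uses $d>4$ to bound $g^2$ and the time spent in a Green ball. We do not know whether Theorems 1 and 2 hold for all $d>2$, as the example of $\mathbb Z^3$ [10] suggests. Sharp constants and dependent p-values are also left open.

## References

[1] N. Wu, F. Chen, J. Li, J. Huai, B. Zhou, B. Li, and N. Ramakrishnan, "A nonparametric approach to uncovering connected anomalies by tree shaped priors," *IEEE Trans. Knowl. Data Eng.*, doi:10.1109/TKDE.2018.2868097.

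[2] F. Chen and D. B. Neill, "Non-parametric scan statistics for event detection and forecasting in heterogeneous social media graphs," in *KDD*, 2014.

[3] J. Cadena, F. Chen, and A. Vullikanti, "Near-optimal and practical algorithms for graph scan statistics with connectivity constraints," *ACM Trans. Knowl. Discov. Data*, vol. 13, 2019.

[4] J. Qian and V. Saligrama, "Efficient minimax signal detection on graphs," in *NIPS*, 2014.

[5] J. Sharpnack, A. Krishnamurthy, and A. Singh, "Near-optimal anomaly detection in graphs using Lovász extended scan statistic," in *NIPS*, 2013.

[6] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[7] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, vol. 39, 2011.

[8] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

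[9] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," *Ann. Appl. Probab.*, vol. 28, 2018.

[10] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[11] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, vol. 26, 1998.

[12] I. Benjamini and O. Schramm, "Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant," *Geom. Funct. Anal.*, vol. 7, 1997.

[13] K. M. Khanin, A. E. Mazel, S. B. Shlosman, and Ya. G. Sinai, "Loop condensation effects in the behavior of random walks," in *The Dynkin Festschrift*, Birkhäuser, 1994.

[14] H. Duminil-Copin, S. Goswami, A. Raoufi, F. Severo, and A. Yadin, "Existence of phase transition for percolation using the Gaussian free field," *Duke Math. J.*, vol. 169, 2020.

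[15] P. Easo, F. Severo, and V. Tassion, "Counting minimal cutsets and $p_c<1$," arXiv preprint, 2024.

[16] G. F. Lawler, "A self-avoiding random walk," *Duke Math. J.*, vol. 47, 1980.

[17] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[18] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," *Probab. Theory Related Fields*, vol. 133, 2005.

[19] Y. Peres, "Intersection-equivalence of Brownian paths and certain branching processes," *Comm. Math. Phys.*, vol. 177, 1996.

[20] N. Th. Varopoulos, "Isoperimetric inequalities and Markov chains," *J. Funct. Anal.*, vol. 63, 1985.
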